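# An explosive entropy transition sets the ground-state capacity of curved neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Curved neural networks generate higher-order interactions by deforming the weight of a pairwise energy. Under negative curvature, the deepest states of this energy can be frozen while the rest of the state space stays hot. We determine how many memories can be stored in this way. For $M\approx\alpha N$ independent unbiased patterns on $N$ neurons, we prove that the maximum entropy compatible with their means and pairwise correlations jumps at $\alpha=1$. Per neuron, it tends to zero for $\alpha<1$ and to $s(\alpha)=\ln2-\frac12+\frac{\alpha-1}{2}\ln\frac{\alpha}{\alpha-1}$ for $\alpha>1$. Above the transition, every non-constant pairwise energy places at least $e^{(s(\alpha)-o(1))N}$ configurations, each nearly orthogonal to all patterns, below the mean energy of the patterns. This exponent is optimal. Below the transition, a curved network with projection couplings and sufficiently high bare temperature corrects a small positive fraction of errors exactly, and its only other long-lived state is a paramagnet. The capacity for storing random patterns as ground states is therefore exactly one pattern per neuron.

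## Introduction

The maximum entropy principle links the statistics of neural activity to network models [1,2]. Constraining means and pairwise correlations gives Ising models and Boltzmann machines [3], which also act as associative memories [4]. Aguilera, Morales, Rosas and Shimazaki [5] replaced Shannon's entropy by Rényi's and obtained *curved neural networks*, in which one extra parameter produces interactions of every order. These networks regulate their own temperature, and replica calculations indicate that negative curvature enlarges the retrieval phase of the Hebbian rule [5].

Curvature, however, acts on a state only through its energy. It can favour the memories over all other states only if the energy ranks them first. This leads to a question about learning rules in general: how many patterns can a pairwise energy hold as its deepest states?

Existing results leave a gap. For the Hebbian rule, replica theory predicts that retrieval states cease to be global minima near load $\alpha=0.05$ [6]. The projection rule [7,8], which is also the limit of 'dreaming' rules [9], makes the patterns ground states at every $\alpha<1$. Odlyzko's theorem [10] shows that it creates no other ground states except their negatives. In the opposite direction, the arguments of Cover [11] and Gardner [12] put the limit of local stability at $\alpha=2$. They do not decide whether some other rule can keep the patterns at the bottom of the landscape between loads one and two.

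Here we close this gap by solving the pairwise maximum entropy problem for random patterns, to leading order in $N$. The contributions are (i) an exact formula for the entropy, with a discontinuity at $\alpha=1$, (ii) a sharp lower bound above this load on the number of spurious low-energy configurations, valid for all couplings simultaneously, and (iii) a description of the long-time dynamics, from every initial state, of a curved network that operates at any load below one.

## Results

### Curved networks and their pole

A *pairwise energy* on $x\in\{-1,1\}^N$ has the form $E(x)=-\sum_iH_ix_i-\sum_{i<j}J_{ij}x_ix_j$. The curved network [5] and its effective inverse temperature are

$$p_\gamma(x)\propto[1-\gamma\beta E(x)]_+^{1/\gamma},\qquad \beta'(x)=\frac{\beta}{1-\gamma\beta E(x)}. \tag{1}$$

We take $\beta>0$ and write $\gamma=\gamma'/(N\beta)$. For $\gamma<0$ we require the bracket to be non-negative everywhere, so the weight is always a non-increasing function of the energy. At the most negative admissible curvature, the bracket vanishes on the ground states. We then say that these states lie at the *pole*. Their effective temperature is zero.

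Throughout, the patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $\{-1,1\}^N$, and $M/N\to\alpha\in(0,\infty)$. Their overlaps and correlation matrix are

$$m_a(x)=\frac1N\,\xi^a\cdot x,\qquad \Sigma=\frac1M\sum_a\xi^a\xi^{a\top}.$$

'With high probability' means with probability tending to one over the patterns.

### An explosive transition in the maximum entropy principle

Let $S_\gamma$ be the largest Rényi entropy $-\gamma^{-1}\ln\sum_xp(x)^{1+\gamma}$ among distributions whose means and pairwise correlations equal those of the patterns. The case $\gamma=0$ is Shannon's entropy. For $\alpha>1$, define

$$s(\alpha)=\ln2-\frac12+\frac{\alpha-1}{2}\ln\frac{\alpha}{\alpha-1}. \tag{2}$$

**Theorem 1.**

(a) *If $\alpha<1$, then with high probability every such distribution is supported on $\{\pm\xi^a\}$. Hence $S_\gamma\le\ln 2M$ for all $\gamma\ge-1$.*

(b) *If $\alpha>1$, then $\sup_{\gamma\ge0}|S_\gamma/N-s(\alpha)|\to0$ in probability. With high probability, the means and correlations of the patterns lie in the interior of the set of attainable values.*

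Part (a) follows from Ref. [10]. The new statement is (b). The entropy per neuron jumps from $0$ to $\ln2-\frac12\approx0.193$, and then rises towards $\ln 2$. For negative $\gamma$ we have $S_\gamma\ge S_0$, so the jump is at least as large.

A maximum-likelihood estimate in an exponential family exists exactly when the empirical moments are interior [13]. Theorem 1 therefore gives a sharp threshold for Boltzmann machine learning on random data: finite optimal parameters exist for $\alpha>1$ and do not exist for $\alpha<1$.

### A limit on every learning rule

Let $\bar E=M^{-1}\sum_aE(\xi^a)$ denote the mean energy of the patterns.

**Theorem 2.** *Let $\alpha>1$ and $\theta>0$. With high probability, every non-constant pairwise energy satisfies*

$$\#\Big\{x:\ E(x)<\bar E,\ \ \max_a|m_a(x)|\le\theta\Big\}\ \ge\ e^{(s(\alpha)-\theta)N}. \tag{3}$$

*The exponent is optimal: for $E(x)=\frac12x^\top\Sigma^{-1}x$, with high probability at most $e^{(s(\alpha)+\theta)N}$ configurations have $E(x)\le\bar E$.*

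The couplings and biases in (3) may depend on the patterns in any way, and no bound on their size is assumed.

Some pattern has energy at least $\bar E$, and it is outranked by every configuration counted in (3). Above load one, the patterns therefore cannot all be ground states of a non-constant energy, or all lie at the pole. Moreover, every distribution (1), of either sign of curvature, gives some pattern probability at most $e^{-(s(\alpha)-\theta)N}$.

### Memory retrieval below the transition

For $\alpha<1$, let $P$ be the orthogonal projector onto the span of the patterns, and set

$$Q=I-P,\qquad q=1-M/N,\qquad v(x)=|Qx|^2/N.$$

The projection rule $J_{ij}=P_{ij}$, $H_i=0$ gives $E=-\frac N2(q-v)$. The curvature $\gamma'=-2/q$ places the patterns at the pole. The weight and the effective inverse temperature become

$$v(x)^{-\kappa N},\qquad \beta'(x)=\frac{2\kappa}{v(x)},\qquad\text{where }\kappa=\frac{\beta q}{2}. \tag{4}$$

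In the Glauber dynamics, each neuron is resampled at rate one according to these weights. States with $v=0$ are absorbing.

**Theorem 3.** *For every $\alpha\in(0,1)$ there is $\beta_0>0$ with the following property. For $0<\beta<\beta_0$ there are $c,C>0$ such that, with high probability:*

(a) *The absorbing states are exactly the $2M$ configurations $\pm\xi^a$. From any state within Hamming distance $cN$ of one of them, the network is absorbed there by time $t$ with probability at least $1-Ne^{-t/2}-e^{-cN}$.*

(b) *There is a distribution $p_{\rm P}$, with mean zero and covariance at most $CI$, such that the following holds from every initial state. At all times $CN\le t\le e^{cN}$, the law of the network is within $e^{-cN}$ in total variation of one fixed mixture of $p_{\rm P}$ and the point masses at $\pm\xi^a$.*

The state $p_{\rm P}$ is a paramagnet: two independent samples have overlap of order $N^{-1/2}$. The network thus either returns a stored pattern without error or loses all trace of its cue. It has no mixture or spin-glass traps on these time scales.

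### Origin of the transition

Let $\Xi$ be the $N\times M$ matrix of patterns. If a random vector $u\in\mathbb R^M$ has second moment $I/M$, then $\Xi u$ has second moment $\Sigma$. The patterns themselves arise when $u$ is a coordinate vector. We look for a different isotropic law, with $u$ spread over all coordinates, under which $\Xi u$ is still nearly binary.

This imposes $N$ independent constraints on $M$ variables. Two candidate solutions at cosine $r$ have probability roughly $(1-r^2)^{M/2}$. We show that each constraint favours such a pair by a factor of at most $(1-r^2)^{-1/2}$, an inequality that holds because $\ln2>\frac12$. A second-moment argument then succeeds at every $\alpha>1$ (Supplementary Note 1).

The resulting law matches $\Sigma$ only approximately. However, it has positive temperature, so selected spin flips can *increase* all its correlations by a common factor. This leaves room to correct the error exactly (Supplementary Note 2).

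Below the transition, every state close to the span of the patterns is close to a pattern (Supplementary Note 3). Curvature then heats everything else. The main difficulty is to exclude traps on the boundary of each basin, where the mean drift vanishes. There, the feedback between energy and temperature makes the boundary unstable (Supplementary Note 4).

### Comparison with other maximum entropy results

Formula (2) is the limit of $\ln2+\frac1{2N}\ln\det\Sigma$. This expression and the couplings $-\Sigma^{-1}$ are known as mean-field approximations to the inverse Ising problem [14,15]. A related log-determinant expression is a rigorous, generally non-sharp, upper bound [13]. Our proof shows that for random binary data these couplings attain the optimal log-likelihood to leading order, even arbitrarily close to $\alpha=1$, where $\Sigma$ is nearly singular.

Sharp thresholds for the existence of maximum-likelihood estimates are known for logistic regression [16]. Recent work also treats the free energy of the Hopfield model [17], its mixed memories [18], and learning in spherical Boltzmann machines [19]. These three studies fix the learning rule or use continuous spins. Theorem 2 concerns binary neurons and all pairwise rules at once.

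## Discussion

Self-regulated annealing turns a static property of the energy, that the memories are its only deep states, into retrieval without spurious traps. Our results show that this property is available below one pattern per neuron. Just above that load it fails for every learning rule, and the number of competing configurations is already exponential.

The results have several limits. They concern independent unbiased patterns and do not describe the window $M/N\to1$. Theorem 2 counts low-energy configurations rather than local minima, and it does not exclude storing patterns as local minima at loads between one and two. The basins in Theorem 3 have linear radius, but the constant is small and we have not optimised it. For negative $\gamma$, we obtain only a lower bound on $S_\gamma$ above the transition.

The main open direction is structured data. Curved networks are now being fitted to neural recordings [20], and it would be useful to know whether the same discontinuity occurs when the number of samples is comparable to the number of neurons.

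---

# Supplementary Information

We write $\xi_i\in\{-1,1\}^M$ for the rows of $\Xi$, and $\xi$ for a generic row. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Constants $c,C>0$ may depend on $\alpha$ and may change between lines. We always take $N$ large.

## Supplementary Note 1: Soft spins with the correlations of the patterns

In Notes 1 and 2 we assume $\alpha>1$ and put $K=\Sigma^{-1}$. With high probability,

$$cI\preceq\Sigma\preceq CI,\qquad \ln2+\frac{\ln\det\Sigma}{2N}=s(\alpha)+o(1),\qquad \max_i\sum_{j\ne i}\Sigma_{ij}^2\le1-c. \tag{S1}$$

The first two statements follow from the Bai–Yin and Marchenko–Pastur theorems [21]. For the third, condition on row $i$. The variables $M\Sigma_{ij}^2$ are then independent and subexponential with mean one, so Bernstein's inequality applies.

### The model

Let $\eta=N^{-\delta}$, where $\delta>0$ is a small absolute constant. The notation $\tilde O(\cdot)$ hides a factor $C\eta^{-D}$ with $D$ absolute. We choose $\delta$ so that all such factors below are at most $N^{1/10}$.

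Let $V$ have a fixed smooth even density supported in $[-1,1]$. Let $\rho$ be the density of $\pm\sqrt{1+\eta V}$, with a fair sign. Put $w=\rho/\varphi$, where $\varphi$ is the standard normal density. Then $w$ is even and non-negative, and

$$\|w^{(j)}\|_\infty\le C_j\eta^{-j-1},\qquad\int w\varphi=1,\qquad\int w''\varphi=\int(z^2-1)\rho=0. \tag{S2}$$

Take $u\sim\mathcal N(0,I_M/M)$ and $z=\Xi u$. Define

$$Z=\mathbb E_u\prod_iw(z_i)=(\det\Sigma)^{-1/2}\int e^{(|z|^2-z^\top Kz)/2}\prod_i\rho(z_i)\,dz, \tag{S3}$$

where the second form holds when $\Sigma$ is invertible. Let $\mu$ be the law of $u$ tilted by $\prod_iw(z_i)/Z$, and write $\langle\cdot\rangle$ for its averages. Under $\mu$, the vector $z$ has density proportional to $e^{-z^\top Kz/2}\prod_iw(z_i)$.

**Proposition S1.** *With high probability, $Z\ge\frac12\mathbb EZ$, $\ln Z=o(N)$, and $\|\langle zz^\top\rangle-\Sigma\|\le C\eta$.*

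The proof uses the second-moment method, as in the study of symmetric perceptrons [22]. We also use Lindeberg's bound: replacing the signs by standard Gaussians changes $\mathbb EF(\sum_a\xi_av_a)$ by at most $C\|\nabla^4F\|_\infty\sum_a|v_a|^4$.

### Two Gaussian inequalities

**Lemma S2.**

(a) *Suppose $\mathbb Ee^{tY}\le e^{at^2/2}$ for all $t$, and let $X\sim\mathcal N(0,\sigma^2)$ be independent of $Y$. Then $\mathbb Ew(X+Y)\le\sqrt{a+\sigma^2}/\sigma$.*

(b) *Let $(X,X')$ be centred Gaussian, with variances in $[0.9,1.1]$ and correlation $r\in(-1,1)$. Then $\mathbb E\,w(X)w(X')\le(1-r^2)^{-1/2}$.*

*Proof.* (a) Put $R^2=a+\sigma^2$. Use $-(z-Y)^2/2\sigma^2\le t(Y-z)+t^2\sigma^2/2$ with $t=z/R^2$. It shows that the density of $X+Y$ is at most $\sigma^{-1}\varphi(z/R)$. With $b=(1-R^{-2})/2$, this gives

$$\mathbb Ew(X+Y)\le\frac R\sigma\,\sqrt{1-2b}\;e^{b}\,\mathbb Ee^{b\eta V}, \tag{S4}$$

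with equality when $a=0$. Now $\frac12\ln(1-2b)+b\le-c\min(|b|,b^2)$, whereas $\ln\mathbb Ee^{b\eta V}\le\eta\min(|b|,b^2)$.

(b) Let $y,y'$ be the standardised values of two points in the support of $w$, and put $\lambda=|yy'|$. Then $\lambda<2\ln2$. Divide the joint density by the product of its marginals, and average over the sign of $y'$. The result is

$$\frac1{\sqrt{1-r^2}}\exp\Big(-\frac{r^2(y^2+y'^2)}{2(1-r^2)}\Big)\cosh T\le\frac{e^{-\psi(T)}}{\sqrt{1-r^2}},\qquad T=\frac{\lambda|r|}{1-r^2},$$

where $\psi(T)=\sqrt{T^2+\lambda^2/4}-\lambda/2-\ln\cosh T$. The derivative $\psi'$ has the sign of $2T/\lambda-\sinh T$, so $\psi$ first increases and then decreases. Since $\psi(0)=0$ and $\psi(\infty)=\ln2-\lambda/2>0$, we have $\psi\ge0$. Finally, $\mathbb Ew(X)$ and $\mathbb Ew(X')$ are at most one by (a). ∎

### First moment

Put $k(u)=\mathbb E_\xi w(\xi\cdot u)$, so that $\mathbb EZ=\mathbb E_uk^N$. Set

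$$\tau=\eta^{-4}N^{-1/2},\qquad U=\{u:\ \|u\|_\infty\le\tau,\ \ \big||u|^2-1\big|\le\tau\}.$$

**Lemma S3.** *On $U$ we have $k=1+O(\eta^{-13}/N)$. Moreover, $\mathbb EZ\ge e^{-C\eta^{-5}}$, and $\mathbb E_u[k^n;U^c]\le e^{-c\eta^{-8}}$ for $0\le n\le N$.*

*Proof.* For $|u|$ near one, Lindeberg's bound and the equality case of (S4) give

$$k(u)=1+O\big((|u|^2-1)^2+\eta^{-5}\|u\|_4^4\big).$$

This proves the first claim. It also proves the second, because $\big||u|^2-1\big|\le N^{-1/2}$ and $\|u\|_4^4\le C/N$ hold together with probability bounded below.

For the third, first discard $\{|u|^2>\ln N\}$. This event has probability at most $N^{-M/3}$, while $k\le C/\eta$, so its contribution is at most $e^{-N}$.

Let $\bar u$ be $u$ with its $\ell=\lceil\eta^{-6}\rceil$ largest coordinates in absolute value deleted. Apply Lindeberg's bound to the remaining coordinates, and then Lemma S2(a). We obtain

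$$k(u)\le\frac{|u|}{|\bar u|}\exp\big(C\eta^{-5}\|\bar u\|_4^4\big).$$

The right side is at least one, so it suffices to bound its $N$th power.

Fix $p\in(1,\alpha)$. For a prescribed deleted set, $|\bar u|^2/|u|^2$ has the beta law with parameters $(M-\ell)/2$ and $\ell/2$. Its moment of order $-pN/2$ is at most $C^\ell$. Summing over deleted sets gives

$$\mathbb E(|u|/|\bar u|)^{pN}\le(CM)^\ell\le e^{\eta^{-7}}.$$

When $|u|^2\le\ln N$, each remaining coordinate satisfies $u_a^2\le\eta^6\ln N$. For any fixed $C'$, the quantity $t=C'N\eta^{-5}u_a^4$ is then at most $Mu_a^2/4$. Using $e^t\le1+te^t$ and independence,

$$\mathbb E\big[e^{C'N\eta^{-5}\|\bar u\|_4^4};\,|u|^2\le\ln N\big]\le(1+C''\eta^{-5}/N)^M .$$

Since $\mathbb P(U^c)\le e^{-c\eta^{-8}}$, Hölder's inequality with these three factors completes the proof. ∎

### Second moment

For $u,u'\in U$ with cosine $r$, define

$$k_0=\mathbb E_\xi\,w(\xi\cdot u)w(\xi\cdot u'),\qquad k_1=\mathbb E_\xi\,w'(\xi\cdot u)w'(\xi\cdot u').$$

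Put $r_0=\eta^{-8}N^{-1/2}$. Lemma S2(b) and Lindeberg's bound give $k_0\le(1-r^2)^{-1/2}(1+C\eta^{-14}/N)$. For independent Gaussian vectors, $r$ has density at most $C\sqrt M(1-r^2)^{(M-3)/2}$. As $M-N\ge cN$,

$$\mathbb E\big[k_0^{\,n};\ u,u'\in U,\ |r|>r_0\big]\le e^{-c\eta^{-16}}\qquad(0\le n\le N). \tag{S5}$$

**Lemma S4.** *If $u,u'\in U$ and $|r|\le r_0$, then $k_0=k(u)k(u')+\tilde O(N^{-3/2})$ and $k_1=\tilde O(N^{-3/2})$.*

*Proof.* Let $f$ be $w$ or $w'$. Its Fourier transform is bounded by $C_j\eta^{-1}(1+\eta|t|)^{-j}$ for every $j$. Frequencies beyond $\eta^{-2}$ therefore contribute less than any power of $N$, even after multiplication by a fixed polynomial.

For $|t|,|t'|\le\eta^{-2}$, the joint characteristic function of $(\xi\cdot u,\xi\cdot u')$ equals the product of the marginal ones times

$$\prod_a\big(1-\tan(tu_a)\tan(t'u_a')\big)=1-(u\cdot u')tt'+a_1t^3t'+a_2tt'^3+a_3t^2t'^2+\tilde O(N^{-3/2}).$$

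This follows by expanding the logarithm. Here $u\cdot u'=\tilde O(N^{-1/2})$, and the coefficients $a_j=\tilde O(N^{-1})$ do not depend on $t,t'$.

Write $e_j=\mathbb Ef^{(j)}(\xi\cdot u)$, and define $e_j'$ likewise. Fourier inversion gives

$$\mathbb Ef(\xi\cdot u)f(\xi\cdot u')=e_0e_0'+(u\cdot u')e_1e_1'+a_1e_3e_1'+a_2e_1e_3'+a_3e_2e_2'+\tilde O(N^{-3/2}).$$

Odd derivatives of $w$ have mean zero. By (S2) and Lindeberg's bound, $\mathbb Ew''(\xi\cdot u)=\tilde O(N^{-1/2})$ on $U$. Substituting $f=w$ and $f=w'$ proves both claims. ∎

### Proof of Proposition S1

Let $Z_U$ be the contribution of $U$ to $Z$. Lemma S3 gives $\mathbb E(Z-Z_U)=o(\mathbb EZ)$ and $|\ln\mathbb EZ|=o(N)$. Since the rows are independent, (S5) and Lemma S4 give

$$\mathbb EZ_U^2=\mathbb E[k_0^N;\ u,u'\in U]\le(1+o(1))(\mathbb EZ)^2.$$

Hence $Z/\mathbb EZ\to1$ in probability.

Gaussian integration by parts gives

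$$\langle zz^\top\rangle=\Sigma+\Sigma B\Sigma,\qquad ZB=\mathbb E_u\nabla_z^2\prod_iw(z_i). \tag{S6}$$

Fix $i\ne j$. The contribution of $U$ to $ZB_{ij}$ has second moment

$$\mathbb E[k_1^2k_0^{N-2};\ u,u'\in U]=\tilde O(N^{-3})(\mathbb EZ)^2.$$

The contribution of $U^c$ has mean absolute value at most $e^{-c\eta^{-8}}\,\mathbb EZ$, by Lemma S3. Thus, with high probability, the off-diagonal part of $B$ has Frobenius norm at most $N^{-1/4}\le\eta$.

For the diagonal, note that $\langle z_i^2\rangle=1+O(\eta)$ and $\Sigma_{ii}=1$. The diagonal of (S6) gives

$$B_{ii}+\sum_{j\ne i}\Sigma_{ij}^2B_{jj}=O(\eta).$$

The last bound in (S1) now implies $\max_i|B_{ii}|\le C\eta$. Therefore $\|B\|\le C\eta$. ∎

## Supplementary Note 2: Exact matching of the correlations

**Proposition S5.** *Fix $\theta>0$. With high probability, the following holds for every symmetric matrix $A$ with zero diagonal and $\|A\|\le\eta$. There is a distribution $\nu_A$ on $\{-1,1\}^N$ such that*

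$$\mathbb E_{\nu_A}xx^\top=\Sigma+A,\qquad\max_x\nu_A(x)\le e^{-s(\alpha)N+o(N)},\qquad\nu_A\big(\max_a|m_a|>\theta\big)\le e^{-c\theta^2N}.$$

### Typical soft configurations

For $t=1,2$, let $\mathcal Z_t$ be the set of $z$ in the support of $\mu$ with

$$\|Kz\|_\infty\le t(\ln N)^{3/4},\qquad\max_a|\xi^a\cdot z|\le tN^{2/3},\qquad|z^\top Kz-N|\le tN^{2/3}.$$

We first show that $\mu(\mathcal Z_1^c)\le N^{-10}$ with high probability.

Let $\hat{\mathbb P}$ be the *planted* law of $(\Xi,u)$, with density $\prod_iw(z_i)/\mathbb EZ$. For any event $\mathcal A$,

$$\mathbb E[Z\mu(\mathcal A)]=\hat{\mathbb P}(\mathcal A)\,\mathbb EZ.$$

Suppose $\hat{\mathbb P}(\mathcal A)$ decays faster than every power of $N$. Then Markov's inequality and Proposition S1 give $\mu(\mathcal A)\le N^{-11}$ with high probability. By Lemma S3, this applies to $\{u\notin U\}$.

Under $\hat{\mathbb P}$, given $u\in U$, the rows are independent. Each has density $w(\xi\cdot u)/k(u)\le C/\eta$ with respect to the uniform law. We check the three conditions in turn.

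*Local fields.* Let $\Pi_i$ project onto the orthogonal complement of the rows other than $i$. The formula for regression coefficients gives $(Kz)_i=K_{ii}\,\xi_i\cdot\Pi_iu$. By Hoeffding's inequality, $|\xi_i\cdot\Pi_iu|$ exceeds $(\ln N)^{2/3}$ with conditional probability at most $C\eta^{-1}e^{-(\ln N)^{4/3}/3}$. Also $K_{ii}\le C$ by (S1).

*Overlaps.* The terms of $\sum_i\xi_i^az_i$ are independent and bounded by two. Their means are $O(\tau\eta^{-2})$, because $zw(z)$ has Lipschitz constant $O(\eta^{-2})$. Hoeffding's inequality applies again.

*Energy.* We have $M|u|^2=z^\top Kz+M|u^\perp|^2$, where $u^\perp$ is the component of $u$ orthogonal to all rows. The tilt does not involve $u^\perp$, so $M|u^\perp|^2$ has the $\chi^2_{M-N}$ law under $\mu$. Its concentration, together with $u\in U$, gives the third condition.

### Increasing the correlations

Let $z^i$ be $z$ with its $i$th sign reversed, and let $z^{ij}$ have two signs reversed. Writing $\mu(z)$ for the density of $z$, define

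$$p_i(z)=\frac{\mu(z^i)}{\mu(z)}=\exp\Big(2z_i\sum_{j\ne i}K_{ij}z_j\Big).$$

For $i\ne j$ we have $p_ip_j=e^{4K_{ij}z_iz_j}\mu(z^{ij})/\mu(z)$. Changes of variables therefore give

$$\langle z_iz_jp_i\rangle=-\langle z_iz_j\rangle,\qquad R_{ij}:=\langle z_iz_jp_ip_j\rangle=\langle z_iz_je^{4K_{ij}z_iz_j}\rangle.$$

Set $R_{ii}=0$. Expanding the exponential,

$$R_{ij}=\langle z_iz_j\rangle+4\langle z_i^2K_{ij}z_j^2\rangle+O(K_{ij}^2).$$

The first matrix has bounded norm by Proposition S1. The second is an average of matrices $DKD$ with $D$ diagonal and bounded. The third has bounded row sums. Hence $\|R\|\le C$.

Put $\epsilon=\eta^{1/2}$ and $y_i=z_i(1-\epsilon p_i)/(1+\eta)$. Then, for $i\neq j$,

$$(1+\eta)^2\langle y_iy_j\rangle=(1+2\epsilon)\langle z_iz_j\rangle+\eta R_{ij}. \tag{S7}$$

Conditioning on $\mathcal Z_2$ changes each entry by $O(N^{-10})$. Indeed, reversing at most two signs maps $\mathcal Z_1$ into $\mathcal Z_2$. The same changes of variables then bound $\langle p_i;\mathcal Z_2^c\rangle$ and $\langle p_ip_j;\mathcal Z_2^c\rangle$ by $C\mu(\mathcal Z_1^c)$.

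On $\mathcal Z_2$ we have $p_i\le N^{o(1)}$, so $|y_i|\le1$. Draw $z$ from $\mu(\cdot\,|\mathcal Z_2)$, and then draw independent spins $x_i$ with means $y_i$. Each disagrees with $\operatorname{sign}z_i$ with probability at most $\eta^{1/3}$. Condition on there being at most $2\eta^{1/3}N$ disagreements, which discards probability at most $e^{-\sqrt N}$. Call the resulting law $\nu_1$.

By (S7) and Proposition S1,

$$\mathbb E_{\nu_1}xx^\top=I+(1+2\epsilon)(\Sigma-I)+\Delta,\qquad\Delta_{ii}=0,\quad\|\Delta\|\le C\eta. \tag{S8}$$

Every $x$ in the support of $\nu_1$ has $\max_a|m_a(x)|=o(1)$. By (S1), (S3) and $\ln Z=o(N)$,

$$\mu(\operatorname{sign}z=x,\ z\in\mathcal Z_2)\le2^{-N}(\det\Sigma)^{-1/2}e^{o(N)}=e^{-s(\alpha)N+o(N)}.$$

A Hamming ball of radius $2\eta^{1/3}N$ has $e^{o(N)}$ points. The atoms of $\nu_1$ therefore obey the same bound.

### Proof of Proposition S5

Put $A'=((1+2\epsilon)A-\Delta)/2\epsilon$, so that $\|A'\|\le C\eta^{1/2}$. Let $T_{ij}=\sin(\pi A'_{ij}/2)$. The operator norm is submultiplicative under entrywise products, so $\|T\|\le\sinh(\pi\|A'\|/2)=o(1)$.

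Let $\nu_2$ be the law of the signs of a $\mathcal N(0,I+T)$ vector. By the arcsine law, its correlation matrix is $I+A'$. The Gaussian density is at most $e^{o(N)}$ times that of $\mathcal N(0,(1+\|T\|)I)$, so $\nu_2(x)\le2^{-N}e^{o(N)}$. Hoeffding's inequality then gives the overlap bound for $\nu_2$.

By (S8), and since $s(\alpha)<\ln 2$, the mixture $\nu_A=(\nu_1+2\epsilon\nu_2)/(1+2\epsilon)$ has all three properties. ∎

### Proof of Theorems 1(b) and 2

*Upper bounds.* Replacing $z$ by its sign changes the exponent in (S3) by $O(\eta N)$. Proposition S1 and (S1) therefore give

$$\ln\sum_xe^{(N-x^\top Kx)/2}=s(\alpha)N+o(N). \tag{S9}$$

Under any distribution with correlation matrix $\Sigma$, the mean of $x^\top Kx$ is $N$. The Gibbs variational inequality thus bounds $S_0$ by (S9), and $S_\gamma\le S_0$ for $\gamma\ge0$.

For $E=\frac12x^\top Kx$ we have $\bar E=N/2$. Each $x$ with $E(x)\le\bar E$ contributes at least one to the sum in (S9). This proves the last assertion of Theorem 2.

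*Removing the biases.* Add a neuron $0$ and replace each pattern by $\pm(1,\xi^a)$, with an independent fair sign. The new patterns are uniform on $\{-1,1\}^{N+1}$. The two-to-one map $\tilde x\mapsto(\tilde x_0\tilde x_i)_{i\ge1}$ turns means into correlations and biases into couplings. It changes counts and atoms by at most a factor of two, and absolute overlaps by $O(1/N)$. For the remaining claims we may therefore ignore means and biases.

*Lower bounds.* Proposition S5 shows that $\Sigma$ is an interior point. Every Rényi entropy is at least $-\ln\max_xp(x)$, so taking $A=0$ completes Theorem 1(b).

Now write $E=-x^\top Jx$ with $J\ne0$ symmetric and of zero diagonal, and take $A=\eta J/\|J\|_F$. Under $\nu_A$, the variable $\bar E-E(x)$ has mean $\eta\|J\|_F$ and is at most $2N\|J\|_F$. Hence

$$\nu_A(E<\bar E)\ge\frac{\eta}{2N}.$$

Remove the exponentially unlikely configurations with an overlap larger than $\theta$, and divide by the largest atom. This proves (3). The event in Proposition S5 does not depend on $J$, so (3) holds for all couplings simultaneously. ∎

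## Supplementary Note 3: Geometry of the span of the patterns

From now on $\alpha<1$, and the auxiliary notation of Notes 1 and 2 is released. We use two standard results.

- An $n\times M$ sign matrix with $M/n$ bounded below one has all singular values in $[c\sqrt n,C\sqrt n]$, with probability at least $1-e^{-cn}$ [23,24].
- The Hanson–Wright inequality [24] implies the following. Suppose $Y\in\mathbb R^M$ has independent, centred, uniformly subgaussian coordinates of unit variance, and $\|A\|\le C/N$. Then $\mathbb P(|Y^\top AY-\operatorname{tr}A|>t)\le2e^{-cNt^2}$ for $t\le1$.

**Lemma S6.** *For each sufficiently small fixed $\delta>0$, with high probability $\|Q_{SS}-qI\|\le\delta^{1/3}$ for all sets $S$ of at most $\delta N$ neurons.*

*Proof.* It suffices to treat $|S|=\lfloor\delta N\rfloor$. Put $A_S=(\Xi_{S^c}^\top\Xi_{S^c})^{-1}$. For small $\delta$, a union bound gives $\|A_S\|\le C/N$ for all $S$. The Woodbury identity gives

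$$Q_{SS}=(I+\Xi_SA_S\Xi_S^\top)^{-1}.$$

Condition on $\Xi_{S^c}$. Apply Hanson–Wright to $Y=\Xi_S^\top e$, for $e$ in a $\frac14$-net of the unit sphere, and sum over $S$. We obtain $\|Q_{SS}-q_SI\|\le t$ for all $S$, where $q_S=(1+\operatorname{tr}A_S)^{-1}$ and $t=C\sqrt{\delta\ln(1/\delta)}$.

Any two diagonal entries of $Q$ then differ by at most $2t$, and their average is $q$. Thus $|q_S-q|\le3t$. For small $\delta$ we have $4t\le\delta^{1/3}$. ∎

The next lemma is a stable form of Odlyzko's theorem. Its proof uses the splitting into compressible and incompressible vectors from Ref. [23].

**Lemma S7.** *For each $\delta>0$ there is $v_0>0$ such that, with high probability, every $x$ with $v(x)<v_0$ is at Hamming distance less than $\delta N$ from some $\pm\xi^a$.*

*Proof.* Write $Px=\Xi u$, so that $|u|\le R$ for a constant $R$. Define

$$\Psi(u)=\Big(\frac1N\sum_i(|\xi_i\cdot u|-1)^2\Big)^{1/2}.$$

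This function is $C$-Lipschitz, and $\Psi(u)^2\le v(x)$. If $|u\mp e_a|\le r$, then $|x\mp\xi^a|\le(\sqrt{v(x)}+Cr)\sqrt N$. It therefore suffices, for each fixed $r>0$, to bound $\Psi$ below on

$$\mathcal U_r=\{u:\ |u|\le R,\ \ |u\pm e_a|\ge r\text{ for all }a\}.$$

For $u\in\mathcal U_{r/2}$ and $Y=\xi\cdot u$,

$$\mathbb E(Y^2-1)^2=(|u|^2-1)^2+2(|u|^4-\|u\|_4^4)\ge c_r.$$

By Cauchy–Schwarz, $\mathbb E(|Y|-1)^2$ is also bounded below. Bernstein's inequality gives $\mathbb P(\Psi(u)\le c_1)\le e^{-c_1N}$ for some $c_1=c_1(r)>0$.

A net for the vectors with at most $\theta N$ non-zero coordinates has $e^{O(\theta\ln(1/\theta))N}$ points. For small $\theta$, a union bound therefore gives $\Psi\ge c_1/4$ at all points of $\mathcal U_r$ within distance $\theta$ of such a vector.

For any other $u\in\mathcal U_r$, the coordinates outside the largest $\theta N$ have norm at least $\theta$, and each has size $O_\theta(N^{-1/2})$. The Berry–Esseen theorem gives $\mathbb P(\big||Y|-1\big|\le t)\le C_\theta t$ for $t\ge N^{-1/2}$. Consequently,

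$$\mathbb P(\Psi(u)\le t)\le\big(e\,\mathbb Ee^{-(|Y|-1)^2/t^2}\big)^N\le(C_\theta't)^N.$$

A net of these vectors with mesh $ct$ has at most $(C/t)^M$ points. Since $\alpha<1$, the union bound succeeds for a small fixed $t$. ∎

Fix $\delta_*\le1/240$ so small that Lemma S6 holds at $3\delta_*$ with error at most $q/2$. Let $d(x)$ be the Hamming distance from $x$ to $\{\pm\xi^a\}$. Differences of these configurations lie in $\ker Q$, so they are more than $3\delta_*N$ apart. The two lemmas give a constant $v_0>0$ with

$$v(x)\ge\frac{2q\,d(x)}N\ \text{ if }d(x)\le\delta_*N,\qquad v(x)\ge v_0\ \text{ if }d(x)\ge\frac{\delta_*N}4. \tag{S10}$$

In particular, $v$ vanishes only on $\{\pm\xi^a\}$. Any distribution with correlation matrix $\Sigma$ has $\mathbb Ev=\operatorname{tr}(Q\Sigma)/N=0$. This proves Theorem 1(a).

## Supplementary Note 4: Glauber dynamics at the pole

We prove Theorem 3 by following $d$ through four ranges. We take $\beta$ small in terms of $\alpha$, $\delta_*$ and $v_0$. Constants in $O(\cdot)$ do not depend on $\beta$. Those in $O_\beta(\cdot)$, and in bounds on times and probabilities, may. Put

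$$\varepsilon=\beta^{1/4},\qquad\lambda=\ln(1/\kappa),\qquad d_1=\frac{\kappa N}{4\lambda}.$$

### Local fields near a memory

Suppose $1\le d\le\delta_*N$. Change signs so that the nearest memory is $(1,\dots,1)$, and let $S$ be the set of errors. Then $Nv=4\cdot\mathbf 1_S^\top Q\mathbf 1_S$. Making neuron $i$ an error, instead of correct, raises $Nv$ by $4h_i$, where

$$h_i=Q_{ii}+2\zeta_i,\qquad\zeta_i=\sum_{j\in S\setminus i}Q_{ij},\qquad\sum_i\zeta_i^2\le4d.$$

After an update, neuron $i$ is an error with probability

$$n_i=\frac1{1+e^{\Lambda_i}},\qquad\Lambda_i=\kappa N\ln\frac{v(S\cup i)}{v(S\setminus i)}.$$

Its flip rate $c_i$ is $n_i$ for $i\notin S$ and $1-n_i$ for $i\in S$. The drift of $d$ is $D=\sum_in_i-d$.

Now suppose $d\le\beta N$, and apply Lemma S6 with $\delta=\beta^{3/4}$. It gives $Nv=4d(q+O(\varepsilon))$ and $|Q_{ij}|\le\varepsilon$ for $i\ne j$. It also gives $\sum_{i\in T}\zeta_i^2\le4\varepsilon^2d$ whenever $|T|\le d$.

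Call $i$ *regular* if $\zeta_i^2\le\varepsilon$. Regular neurons have $h_i=q+O(\sqrt\varepsilon)$, and

$$\#\{\text{irregular}\}\le4\varepsilon d,\qquad\sum_{i\text{ irregular}}|h_i|=O(\varepsilon d),\qquad\max_ih_i^2=O(1+\varepsilon^2d). \tag{S11}$$

### Retrieval: $1\le d\le d_1$

Regular neurons have $\Lambda_i\ge\kappa N\ln(1+0.9/d)\ge\kappa N/2d$. Thus

$$\sum_in_i\le Ne^{-\kappa N/2d}+4\varepsilon d\le(4\lambda\kappa+4\varepsilon)d\le d/4.$$

So $d$ rises at rate at most $d/4$ and falls at rate at least $3d/4$. Until $d$ leaves this range, both $3^d$ and $e^{t/2}d$ are supermartingales. From $d\le d_1/2$, absorption therefore occurs by time $t$ with probability at least $1-3^{-d_1/2}-Ne^{-t/2}$. Together with (S10), this proves Theorem 3(a).

### The basin boundary: $d_1/2<d<\beta N$

Call this set of configurations $\mathcal B$. Write $\nabla_if(x)=f(x^i)-f(x)$, where $x^i$ has neuron $i$ flipped. With $\pi=v^{-\kappa N}$, define

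$$\mathcal E(f,g)=\frac12\sum_{x,i}\pi c_i\,\nabla_if\,\nabla_ig,\qquad\Gamma=\frac12\sum_ic_i\,\nabla_id\,\nabla_iD.$$

The following is a discrete analogue of the Hardy inequality at an unstable equilibrium of a diffusion.

**Lemma S8.** *If $f$ is supported in $\mathcal B$, then $\sum_x\pi f^2(\frac12D^2+\Gamma)\le2N\mathcal E(f,f)$.*

*Proof.* Reversibility gives $\sum\pi f^2D^2=-\mathcal E(f^2D,d)$. With primes denoting values at $x^i$,

$$\nabla_i(f^2D)=\tfrac12\big(f^2+f'^2-(\nabla_if)^2\big)\nabla_iD+(fD+f'D')\nabla_if.$$

Symmetrising over each edge, we obtain

$$\sum_x\pi f^2(D^2+\Gamma)=\frac14\sum_{x,i}\pi c_i(\nabla_if)^2\,\nabla_iD\,\nabla_id-\sum_{x,i}\pi c_i\,fD\,\nabla_if\,\nabla_id.$$

Here $|\nabla_id|=1$ and $|\nabla_iD|\le N$. The first term is therefore at most $\frac N2\mathcal E(f,f)$. By Cauchy–Schwarz, the second is at most $\frac12\sum\pi f^2D^2+N\mathcal E(f,f)$. ∎

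**Lemma S9.** *For small $\beta$, we have $\frac12D^2+\Gamma\ge d$ throughout $\mathcal B$.*

*Proof.* On $\mathcal B$ we have $\beta'=O(\lambda)$ and $\Lambda_i=2\beta'h_i(1+O_\beta(N^{-1/2}))$. Also,

$$2\Gamma=-\sum_ic_i+\sum_{i\ne j}c_i\big[n_j(S\cup i)-n_j(S\setminus i)\big]. \tag{S12}$$

Let $\Delta_{ij}=\Lambda_j(S\cup i)-\Lambda_j(S\setminus i)$. Interpolate $Nv$ bilinearly in the error indicators of $i$ and $j$. The mixed derivative is $8Q_{ij}$, and the first derivatives are $4h_i+O(|Q_{ij}|)$ and $4h_j+O(|Q_{ij}|)$. Integrating the mixed derivative of the logarithm gives

$$\Delta_{ij}=4\beta'Q_{ij}-\frac{8\beta'}{Nv}h_ih_j+e_{ij},\qquad e_{ij}=O_\beta\Big(\frac{|Q_{ij}|(1+|h_i|+|h_j|)}N+\frac{|h_ih_j|}{N^{3/2}}\Big).$$

The term in $h_ih_j$ is the feedback: each error heats the network and makes further errors more likely.

Since $\sum_jQ_{ij}^2\le1$ and $\sum_ih_i^2=O(N)$, we have $\sum|e_{ij}|=O_\beta(\sqrt N)$ and $\sum|\Delta_{ij}|=O_\beta(N^{3/2})$. Hence $\Gamma=O_\beta(N^{3/2})$, which proves the lemma wherever $|D|>d/4$.

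Suppose $|D|\le d/4$, and put $n=(1+e^{2\beta'q})^{-1}$. For regular $j$, the ratio $n_j/n$ is uniformly close to one, because $\lambda\sqrt\varepsilon$ is small. With (S11), this gives $d/2\le nN\le2d$. In particular $n\le2\beta$, so $\beta'\to\infty$ uniformly as $\beta\to0$.

Put $\omega_j=n_j(1-n_j)$. Separating regular and irregular neurons gives

$$\sum_ic_i\le3d,\qquad\sum_ic_ih_i\ge\frac{qd}2,\qquad\sum_j\omega_jh_j\ge\frac{qd}4,$$

$$\sum_j\omega_j^2=O(\varepsilon d),\qquad\sum_{i\ne j}c_i\omega_jQ_{ij}^2=O(\varepsilon d).$$

By Cauchy–Schwarz, $\sum_{i\ne j}c_iQ_{ij}\omega_j=O(\sqrt\varepsilon\,d)$.

By (S11), $|\Delta_{ij}|\le1$. The bracket in (S12) therefore equals $-\omega_j\Delta_{ij}+O(\omega_j\Delta_{ij}^2)$. The squares of the feedback terms, and the omitted diagonal feedback terms, sum to $O_\beta(1)$. Using $Nv\le5qd$, we conclude that

$$2\Gamma\ge d\Big(-3+\frac{q\beta'}5-O(\lambda\sqrt\varepsilon+\lambda^2\varepsilon)\Big)-O_\beta(\sqrt N)\ge2d.\qquad∎$$

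By the two lemmas, the dynamics killed on leaving $\mathcal B$ decays in $L^2(\pi)$ at rate at least $d_1/4N$. Moreover, $\pi(\mathcal B)/\pi(x)\le e^{CN}$ for $x\in\mathcal B$. From every such $x$, the probability of remaining in $\mathcal B$ up to time $t$ is at most $e^{CN-ct}$. The network therefore leaves $\mathcal B$ within time $C'N$, except with probability $e^{-N}$.

### Melting: $\beta N/2\le d\le\delta_*N$

Here (S10) gives $\beta'\le1$. At least $N/2$ correct neurons have $h_i\le2$, and hence $\Lambda_i\le4$. So $d$ rises at rate at least $N/120$ and falls at rate at most $N/240$.

Comparison with a biased random walk gives two conclusions, each with probability at least $1-e^{-cN}$. From $d\ge\beta N$, the network reaches $d\ge\delta_*N$ within time $N$. From $d\ge\delta_*N$, it keeps $d\ge\delta_*N/2$ for a time $e^{cN}$.

### The paramagnet: $d\ge\delta_*N/2$

We use Theorem 2(1) of Ref. [25]. It provides an absolute constant $A_0>0$ with the following property. If the Hessian of the multilinear extension of $\mathcal H:\{-1,1\}^N\to\mathbb R$ has norm at most $A_0$ at every vertex, then the rate-one Glauber dynamics for $e^{\mathcal H}$ has spectral gap bounded below by an absolute constant.

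Choose a smooth function $\psi$, with bounded first and second derivatives, such that $\psi(v)=-\ln v$ for $v\ge v_0$. Define

$$\mathcal H=\kappa N\psi(v),\qquad p_{\rm P}\propto e^{\mathcal H}.$$

For $i\ne j$, the Hessian entry is the average over $(x_i,x_j)\in[-1,1]^2$ of

$$2\kappa\psi'(v)Q_{ij}+\frac{4\kappa}N\psi''(v)(Qx)_i(Qx)_j.$$

At a vertex $x$, put $a_i=1+|(Qx)_i|$. The entry equals $2\kappa\psi'(v(x))Q_{ij}+O(\kappa a_ia_j/N)$, and $|a|^2=O(N)$. The Hessian thus has norm $O(\kappa)$, which is at most $A_0$ for small $\beta$.

The distribution $p_{\rm P}$ has mean zero by symmetry. The spectral gap, applied to linear functions, bounds its covariance by $CI$. Since $\min p_{\rm P}\ge e^{-CN}$, its Glauber dynamics mixes to accuracy $e^{-N}$ within time $C'N$. By (S10), that dynamics coincides with the dynamics of the network as long as $d\ge\delta_*N/2$.

### Conclusion

Start from any configuration. Except with probability $e^{-cN}$, within time $CN$ the network is either absorbed at a memory or reaches $d\ge\delta_*N$. In the second case it follows the Glauber dynamics of $p_{\rm P}$ for a time $e^{cN}$, and it equilibrates after a further time $C'N$. The strong Markov property gives Theorem 3(b), with the probabilities of these outcomes as the mixture weights. ∎
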